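# A Short Convergence Proof for Implicit Iteration Methods for Variational Inequalities in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Thuy and Hieu on the strong convergence of an implicit iteration with integral means for a variational inequality over the nonempty common fixed point set of a nonexpansive semigroup. The operator is η-strongly accretive and γ-strictly pseudocontractive with η + γ > 1, and the norm is uniformly Gâteaux differentiable. The proof minimizes the mean square distance to the orbits of the iterates. It needs no asymptotic regularity of the means, no Banach limit and no subsequence, and uniform convexity can be relaxed to reflexivity and strict convexity. Two companion schemes are treated in the same spaces. For the one without integrals, which requires the semigroup to be continuous at zero uniformly on bounded sets, strict convexity is an addition to the original statement.

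2020 Mathematics Subject Classification: Primary: 47J25, 47H09; Secondary: 47H20, 47J20

Keywords and phrases: Nonexpansive semigroup, variational inequality, implicit iteration, asymptotic center.

## 1. Introduction

Let $E\ne\{0\}$ be a real smooth Banach space. For $x\in E$, we write $j(x)$ for the unique functional in $E^*$ with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$.

By a nonexpansive semigroup on $E$ we mean a family of nonexpansive mappings $T(s):E\to E$, $s\ge0$, such that $T(0)=I$, $T(s+h)=T(s)T(h)$, and every orbit $s\mapsto T(s)x$ is continuous on $(0,\infty)$. We assume throughout that
$$\mathscr F:=\bigcap_{s>0}\mathrm{Fix}(T(s))\neq\emptyset .$$
The orbits are then bounded, and the means
$$S_tx=\frac1t\int_0^tT(s)x\,ds,\qquad t>0,$$
are nonexpansive mappings that fix each point of $\mathscr F$.

Let $F:E\to E$ be η-strongly accretive and γ-strictly pseudocontractive, where $\eta>0$ and $0<\gamma<1$. This means that, for all $x,y\in E$,
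$$\eta\|x-y\|^2\le\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-F)x-(I-F)y\|^2. \tag{1.1}$$
We are concerned with the variational inequality
$$p^*\in\mathscr F:\qquad\langle Fp^*,j(p^*-p)\rangle\le0\quad\forall p\in\mathscr F. \tag{1.2}$$

Implicit methods for such problems go back to Browder [2], whose theorem for one mapping in a Hilbert space was carried to Banach spaces by Reich [13] and by Takahashi and Ueda [17]. For semigroups on Hilbert spaces, Shioji and Takahashi [15] used the means $S_t$, and Suzuki [16] showed how to work with $T(t)$ itself. Chen and Song [6] proved the convergence of $x_k=\gamma_kf(x_k)+(1-\gamma_k)S_{t_k}x_k$, where $f$ is a contraction, in uniformly convex spaces with a uniformly Gâteaux differentiable norm.

Building on these results and on a method of Ceng, Ansari and Yao [5], Thuy and Hieu [18] introduced three schemes:
$$x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)S_{t_k}x_k, \tag{1.3}$$
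$$x_k=\gamma_k(I-\lambda_kF)x_k+(1-\gamma_k)T(t_k)x_k, \tag{1.4}$$
$$x_k=S_{t_k}(I-\lambda_kF)x_k. \tag{1.5}$$
Here and below, $\gamma_k\in(0,1)$, $\lambda_k\in(0,1]$ and $t_k>0$. Their principal result reads as follows.

**Theorem 1.1.** [18, Theorem 3.1] *Suppose that $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, and that $\eta+\gamma>1$. If $\gamma_k\to0$ and $t_k\to\infty$, then the sequence defined by (1.3) converges strongly to the unique solution of (1.2).*

The proof in [18] first obtains $\|x_k-T(h)x_k\|\to0$. For this it quotes from [6] the fact that $\|T(h)S_ty-S_ty\|\to0$ as $t\to\infty$, uniformly on bounded sets. Estimates of this kind go back to Bruck's work on the convex approximation property [4], and this is the deepest ingredient of the proof. A Banach limit and a lemma from [17] then produce a convergent subsequence. Its limit is identified by a Minty-type argument, and a last step passes to the whole sequence.

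In this paper, we replace all of these steps by a study of the function
$$\psi(u)=\limsup_{k\to\infty}\frac1{t_k}\int_0^{t_k}\|T(s)x_k-u\|^2\,ds .$$
A shift of the integration variable gives $\psi(T(h)u)\le\psi(u)$, so $\psi$ has a minimizer $p^*$ in $\mathscr F$ whether or not the $x_k$ are approximate fixed points of $T(h)$. A comparison of the averages at the three points $p^*$ and $p^*\pm rFp^*$ then shows directly that $\limsup_k\|x_k-p^*\|=0$.

Several ingredients are classical. Minimizing an upper limit of distances is Edelstein's method of asymptotic centers [8]. Morales [11] used it instead of Banach limits to prove Reich's theorem, starting from approximate fixed points and passing to subsequences; see the account in [9]. Mean square distances to an orbit are familiar from the fixed point theory of semigroups, for example [10]. Selecting a fixed point as a nearest point is a standard device in strictly convex spaces. Our contribution is to average over the varying orbit segments of the iterates and to combine this with the three-point comparison.

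The proof works in reflexive strictly convex spaces with a uniformly Gâteaux differentiable norm. We do not claim priority for dispensing with uniform convexity: Sahu, Jung and Cho [14] state a result of that kind for discrete means of one mapping with a constant anchor, under a fixed point hypothesis on bounded closed convex sets.

Section 2 collects the elementary facts that we need. In Section 3, Theorem 3.1 contains Theorem 1.1, and Theorem 3.3 contains the theorem of [18] on (1.5). Theorem 3.2 treats (1.4), but it assumes strict convexity, which the statement in [18] does not; see Remark 3.1.

## 2. Preliminaries

The norm of $E$ is *uniformly Gâteaux differentiable* if, for each $v\in E$, the limit $\lim_{r\to0}(\|y+rv\|-\|y\|)/r$ exists uniformly in $\|y\|=1$. We take the following textbook facts for granted (see, e.g., [7]).

- If the norm is uniformly Gâteaux differentiable, then $j$ is norm-to-weak\* uniformly continuous on bounded sets.
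- On a reflexive space, a continuous convex function that tends to $\infty$ as $\|u\|\to\infty$ attains its minimum.
- In a reflexive strictly convex space, every point has exactly one nearest point in each nonempty closed convex set.
- Uniformly convex spaces are reflexive and strictly convex.

Since $2\langle y+w,j(y)\rangle\le\|y+w\|^2+\|y\|^2$, we have
$$\|y+w\|^2\ge\|y\|^2+2\langle w,j(y)\rangle\qquad\forall y,w\in E. \tag{2.1}$$

**Lemma 2.1.** *Let the norm of $E$ be uniformly Gâteaux differentiable, let $v\in E$, and let $B\subset E$ be nonempty and bounded. Then*
$$\omega(r):=\sup_{y\in B}\big(\|y+rv\|^2+\|y-rv\|^2-2\|y\|^2\big)$$
*satisfies $\omega(r)/r\to0$ as $r\downarrow0$.*

*Proof.* The expression in parentheses is nonnegative by convexity. By (2.1) at the points $y\pm rv$, it is at most $2r\langle v,j(y+rv)-j(y-rv)\rangle$. The uniform continuity of $j$ gives the claim. ∎

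The next observation is known [5]; we include its proof.

**Lemma 2.2.** *If $\eta+\gamma>1$, then $F$ is Lipschitz continuous, and there is $\tau\in(0,1]$ such that $I-\lambda F$ is a contraction with constant $1-\lambda\tau$ for every $\lambda\in(0,1]$.*

*Proof.* By (1.1), $I-F$ has Lipschitz constant $\kappa=\sqrt{(1-\eta)/\gamma}<1$. Write $I-\lambda F=(1-\lambda)I+\lambda(I-F)$ and take $\tau=1-\kappa$. ∎

In particular, each right-hand side in (1.3)–(1.5) is a contraction as a function of $x_k$. All three sequences are therefore well defined when $\eta+\gamma>1$.

## 3. Main results

**Theorem 3.1.** *Let $E$ be a real reflexive, strictly convex Banach space with a uniformly Gâteaux differentiable norm. Let $\{T(s)\}$ be a nonexpansive semigroup on $E$ with $\mathscr F\ne\emptyset$, and let $F$ satisfy (1.1) with $\eta+\gamma>1$. If $\gamma_k\to0$ and $t_k\to\infty$, then (1.2) has exactly one solution, and the sequence defined by (1.3) converges strongly to it.*

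*Proof. Step 1: what the iteration gives.* Equation (1.3) can be written as
$$S_{t_k}x_k-x_k=\varepsilon_kFx_k,\qquad\varepsilon_k=\frac{\gamma_k\lambda_k}{1-\gamma_k}>0,\qquad\varepsilon_k\to0 .$$
For $p\in\mathscr F$ we have $\|S_{t_k}x_k-p\|\le\|x_k-p\|$, and so
$$\varepsilon_k\langle Fx_k,j(x_k-p)\rangle=\langle S_{t_k}x_k-p,j(x_k-p)\rangle-\|x_k-p\|^2\le0 .$$
With (1.1), this gives $\eta\|x_k-p\|^2\le-\langle Fp,j(x_k-p)\rangle$, whence $\|x_k-p\|\le\|Fp\|/\eta$. Thus $\{x_k\}$ and $\{Fx_k\}$ are bounded, and
$$\|x_k-S_{t_k}x_k\|\to0,\qquad\limsup_{k\to\infty}\langle Fx_k,j(x_k-p)\rangle\le0\quad\forall p\in\mathscr F. \tag{3.1}$$
From now on we use only that $\{x_k\}$ is bounded, that $t_k\to\infty$, and that (3.1) holds.

*Step 2: choice of $p^*$.* Fix $q\in\mathscr F$. As $\|T(s)x_k-q\|\le\|x_k-q\|$, there is $R$ with $\|T(s)x_k\|\le R$ for all $s$ and $k$. Put
$$\psi_k(u)=\frac1{t_k}\int_0^{t_k}\|T(s)x_k-u\|^2ds,\qquad\psi(u)=\limsup_{k\to\infty}\psi_k(u).$$
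The function $\psi$ is convex and Lipschitz on bounded sets, and $\psi(u)\ge(\|u\|-R)^2$ for $\|u\|\ge R$. Its set $M$ of minimizers is therefore nonempty, closed, convex and bounded.

Let $h>0$. For $s>h$ we have $\|T(s)x_k-T(h)u\|\le\|T(s-h)x_k-u\|$. Splitting the integral at $s=h$, we get, for $t_k>h$,
$$\psi_k(T(h)u)\le\frac h{t_k}\big(R+\|T(h)u\|\big)^2+\psi_k(u).$$
Hence $\psi(T(h)u)\le\psi(u)$, and $T(h)M\subset M$.

Let $p^*$ be the unique point of $M$ nearest to $q$. Since $T(h)p^*\in M$ and $\|T(h)p^*-q\|\le\|p^*-q\|$, we have $T(h)p^*=p^*$. So $p^*\in M\cap\mathscr F$.

*Step 3: convergence.* Put $v=Fp^*$, $d_k=\|x_k-p^*\|^2$ and $d=\limsup_kd_k$. Fix $r$ with $0<2\eta r<1$. Below, $o(1)$ denotes terms that tend to zero as $k\to\infty$. By Jensen's inequality and (3.1), for each fixed $u\in E$,
$$\psi_k(u)\ge\|S_{t_k}x_k-u\|^2=\|x_k-u\|^2+o(1). \tag{3.2}$$
By (1.1) and (3.1), $\eta d_k\le-\langle v,j(x_k-p^*)\rangle+o(1)$. Thus (3.2) and (2.1) give
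$$\psi_k(p^*+rv)\ge d_k-2r\langle v,j(x_k-p^*)\rangle+o(1)\ge(1+2\eta r)d_k+o(1). \tag{3.3}$$

Apply Lemma 2.1 with $B$ the closed ball of radius $R+\|p^*\|$ about the origin, and average over the points $y=T(s)x_k-p^*$. Since $p^*\in\mathscr F$ implies $\psi_k(p^*)\le d_k$, we obtain
$$\psi_k(p^*+rv)+\psi_k(p^*-rv)\le2\psi_k(p^*)+\omega(r)\le2d_k+\omega(r). \tag{3.4}$$
Subtract (3.3) from (3.4) and take upper limits. Together with (3.2) and the minimality of $p^*$, this yields
$$d\le\psi(p^*)\le\psi(p^*-rv)\le(1-2\eta r)d+\omega(r).$$
Hence $d\le\omega(r)/(2\eta r)$. Letting $r\downarrow0$, we find $d=0$, that is, $x_k\to p^*$.

*Step 4: the variational inequality.* For $p\in\mathscr F$, we have $Fx_k\to Fp^*$ in norm, and $j(x_k-p)\to j(p^*-p)$ boundedly in the weak\* topology. So (3.1) gives (1.2). If $p'$ is another solution, then adding the two inequalities gives
$$\eta\|p^*-p'\|^2\le\langle Fp^*-Fp',j(p^*-p')\rangle\le0,$$
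and $p'=p^*$. ∎

For the other two schemes, it is enough to produce a bounded sequence that satisfies (3.1).

**Theorem 3.2.** *Let $E$, $\{T(s)\}$ and $F$ be as in Theorem 3.1; in particular, $E$ is strictly convex. Suppose that*
$$\lim_{s\downarrow0}\,\sup_{x\in K}\|T(s)x-x\|=0\quad\text{for every bounded }K\subset E. \tag{3.5}$$
*If $t_k\to0$ and $\gamma_k/t_k\to0$, then the sequence defined by (1.4) converges strongly to the unique solution of (1.2).*

*Proof.* Step 1, with $T(t_k)$ in place of $S_{t_k}$, shows that $\{x_k\}$ is bounded, that the second condition in (3.1) holds, and that
$$\delta_k:=\frac{\|T(t_k)x_k-x_k\|}{t_k}=\frac{\varepsilon_k}{t_k}\|Fx_k\|\to0 .$$
Following Suzuki [16], write $s=nt_k+\theta$ with an integer $n\ge0$ and $0\le\theta<t_k$. Then
$$\|T(s)x_k-x_k\|\le n\|T(t_k)x_k-x_k\|+\|T(\theta)x_k-x_k\|\le s\delta_k+b_k,$$
where $b_k=\sup_{0\le\theta\le t_k}\|T(\theta)x_k-x_k\|$ tends to zero by (3.5).

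Put $\sigma_k=(\delta_k+1/k)^{-1/2}$. Then $\sigma_k\to\infty$ and $\|S_{\sigma_k}x_k-x_k\|\le\sigma_k\delta_k+b_k\to0$. Steps 2–4 now apply with $\sigma_k$ in place of $t_k$. ∎

**Theorem 3.3.** *Let $E$, $\{T(s)\}$ and $F$ be as in Theorem 3.1. If $\lambda_k\to0$ and $t_k\to\infty$, then the sequence defined by (1.5) converges strongly to the unique solution of (1.2).*

*Proof.* Put $y_k=(I-\lambda_kF)x_k$, so that $x_k=S_{t_k}y_k$. For $p\in\mathscr F$, Lemma 2.2 gives
$$\|x_k-p\|\le\|y_k-p\|\le(1-\lambda_k\tau)\|x_k-p\|+\lambda_k\|Fp\| .$$
Hence $\|x_k-p\|\le\|Fp\|/\tau$. It follows that $\{y_k\}$ is bounded and that $y_k-S_{t_k}y_k=y_k-x_k=-\lambda_kFx_k\to0$. Moreover,
$$\lambda_k\langle Fx_k,j(y_k-p)\rangle=\langle x_k-p,j(y_k-p)\rangle-\|y_k-p\|^2\le0 .$$
Since $F$ is Lipschitz continuous, $Fy_k-Fx_k\to0$. Thus $\{y_k\}$ satisfies (3.1). By Steps 2–4, it converges strongly to the solution of (1.2), and so does $\{x_k\}$. ∎

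**Remark 3.1.** Theorem 3.2 of [18] is stated without strict convexity, and we have no self-contained proof in that generality. The argument in [18] reuses the uniqueness of a minimizer from the uniformly convex case, which is not justified there for a merely reflexive space.

In our proofs, strict convexity serves only to find a common fixed point in the invariant set $M$. This step can also be obtained from the following two results, a combination that appears for group actions in [1].

- A recent unrefereed preprint [12] states that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.
- Bruck [3] proved that a commuting family of nonexpansive self-mappings of a nonempty weakly compact convex set has a common fixed point, provided that every nonempty closed convex subset of that set has the fixed point property for nonexpansive mappings.

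If the result of [12] is granted, strict convexity can therefore be deleted from Theorems 3.1–3.3. The theorems as stated above use neither result.
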